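# THE EXACT VALUE OF GREEDY ADMISSION FOR INDEPENDENTLY SAMPLED RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A library of heuristics can be grown by sampling rules from a model and admitting them greedily. The analysis of RuleForge links training to admission through the classical factor $1-1/e$. We find the exact factor under two assumptions. The library's value sums its best score over the goals, and the pool holds $n$ i.i.d. rules together with arbitrary other rules that are independent of them. In expectation, $n$ greedy admissions then collect at least 0.745 of the sampled rules' joint gain. The limiting worst case is exactly the Hill–Kertz constant of optimal stopping. More generally, for every admission budget and every nonnegative mixture of group sizes, the best factor equals that of a prophet inequality. For RuleForge's Shapley objective and budget, the loss of $1-1/e$ disappears. The Hill–Kertz constant is also the worst ratio of greedy to random admission over all fixed pools. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time method that admits $n$ rules without being told which were sampled loses a constant fraction in the worst case.

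## 1 INTRODUCTION

Choosing a few rules that together meet many goals is a maximum coverage problem. The usual method repeatedly takes the rule that adds the most. It reaches $1-1/e$ of the optimum (Nemhauser et al., 1978), and no polynomial-time method guarantees a larger constant unless $\mathrm P=\mathrm{NP}$ (Feige, 1998).

RuleForge (Anonymous, 2026) puts this method behind a trained *writer*. Let $J_m$ be the expected gain in library value of $m$ rules sampled from the writer. Its Proposition 1 shows that the centered Shapley credit on groups of $n$ ascends $\sum_{m<n}J_m/m$. Its Proposition 2 shows that $K\ge n$ greedy admissions from a pool that contains a group collect $1-1/e$ of the group's gain. For $n=8$, admission is thus promised about 0.24 times the training objective.

How much of the objective does admission really collect? In the classical bad example, each greedy choice is tailored to overlap every rule of the comparison set. Here the comparison set is random. A rule that does not depend on it can reliably overlap it only on goals the writer meets often, and on those goals the sampled rules also overlap one another. So the worst case should be milder. The difficulty is that admission sees only $n$ samples, and each choice it makes biases the samples that remain.

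We make three contributions, all for library values that sum the best score over goals.

- The exact guarantee of greedy admission for every $n$, every $K$ and every nonnegative mixture of $J_1,\dots,J_n$, when the group is i.i.d. and independent of the rest of the pool. Explicit examples match it (Section 3 and Table 1).
- A sharp comparison on every fixed pool. The first $n$ greedy choices gain at least 0.745 times as much as the average subset of size $n$ (Observation 4).
- Limits on further improvement. Dropping any one assumption of the first result restores the classical factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method that is not told the group can bring the factor arbitrarily close to 1 at $K=n$ (Observations 5 and 6).

## 2 PROBLEM STATEMENT

There is a finite set of goals and a countable set of rules. Rule $r$ raises the current library's score on goal $g$ by $\Delta(r,g)\in[0,1]$, and a rule that fails verification has no gain. The *library game* is

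$$\gamma(S)=\sum_g\max_{r\in S}\Delta(r,g),\qquad \gamma(\emptyset)=0. \tag{1}$$

We say that $r$ *covers* the points $(g,u)$ with $0\le u<\Delta(r,g)$. With counting measure on goals and length on $u$, $\gamma(S)$ is the measure of the points that $S$ covers.

A *group* consists of $n$ *members* $r_1,\dots,r_n$, drawn independently from one distribution $\pi$, the writer. The *pool* lists the group and finitely many *outsiders*, such as mutations and proposals for other prompts. The outsiders may be chosen with full knowledge of $\gamma$ and $\pi$, but their list is independent of the group.

**Admission.** Each step admits the remaining entry of largest marginal gain, with ties broken by a fixed order on rules. Let $A_K$ be the set after $K\ge1$ steps. Stopping when nothing adds value leaves $\gamma(A_K)$ unchanged.

**Objectives.** Let $J_m=\mathbb E\,\gamma(\{r_1,\dots,r_m\})$. For weights $w_1,\dots,w_n\ge0$, not all zero, put

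$$J_w=\sum_m w_mJ_m,\qquad W=\sum_m m\,w_m,\qquad a(p)=\sum_m w_m\big(1-(1-p)^m\big).$$

The task is to find the least $c$ such that $J_w\le c\,\mathbb E\,\gamma(A_K)$ for every game, writer and list of outsiders.

## 3 THE WORST CASE OF GREEDY ADMISSION

We build a family of bad pools with binary gains. Choose rationals $p_1,\dots,p_K\in[0,1]$, and set $\ell_1=1$ and $\ell_{t+1}=(1-p_t)\ell_t$. Take large integers $M$ and $L$ such that every $p_tM$ and every $L\ell_t/M$ is an integer.

**Step 1, the outsiders.** For $t\le K$, block $t$ has $L\ell_t$ goals, divided into $M$ equal cells on a cycle. Outsider $t$ meets all of block $t$ and $K+1-t$ goals of its own.

**Step 2, the writer.** The writer is uniform on $M$ rules. In each block $t$, rule $j$ meets the $p_tM$ consecutive cells that start at cell $j$. It also meets $L\ell_{K+1}$ goals of its own. A sample meets a given goal of block $t$ with probability $p_t$, so

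$$J_m/L=\sum_{t\le K}\ell_t\big(1-(1-p_t)^m\big)+\ell_{K+1}M\big(1-(1-1/M)^m\big).$$

**Step 3, admission.** Suppose that outsiders $1,\dots,t-1$ have been admitted. Each writer rule now gains $L\big(\sum_{s=t}^Kp_s\ell_s+\ell_{K+1}\big)=L\ell_t$. Outsider $t$ gains strictly more than this, and more than each later outsider. Admission therefore takes exactly the outsiders, however many writer samples the pool holds. It gains $L\sum_{t\le K}\ell_t+O(K^2)$.

**Step 4, the constant.** Let $M,L\to\infty$ and optimize over $p$. The ratio $J_w/\gamma(A_K)$ comes arbitrarily close to

$$C_K(w)=\max_{p\in[0,1]^K}\frac{\sum_{t\le K}\ell_t\,a(p_t)+W\ell_{K+1}}{\sum_{t\le K}\ell_t}. \tag{2}$$

A scalar recursion computes this maximum. Given $c$, let $T(v)=\max_{p\in[0,1]}[a(p)-c+(1-p)v]$. Its $K$-fold iterate $T^K(W)$ is the maximum of the numerator in Equation 2 minus $c$ times the denominator. Hence

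$$C_K(w)\le c\quad\Longleftrightarrow\quad T^K(W)\le0. \tag{3}$$

**Why nothing is worse.** Proposition 1 in Appendix A shows that every pool of Section 2 satisfies

$$J_w\le C_K(w)\;\mathbb E\,\gamma(A_K). \tag{4}$$

Given the choices so far, the members that still wait are i.i.d., although no longer with law $\pi$. This yields one recursion for admitting an outsider and another for admitting a member. An exchange inequality between the two shows that the worst case admits only outsiders.

**The constant is a prophet's advantage.** A gambler sees $K$ i.i.d. nonnegative values one at a time and may keep only the one at which she stops. A prophet receives the $w$-weighted sum of the expected maxima of $1,\dots,n$ such values. Proposition 2 shows that the supremum of the prophet's reward divided by the optimal gambler's is exactly $C_K(w)$.

## 4 CONSEQUENCES

Table 1: Guarantees for greedy admission in library games. The first four rows assume the pool of Section 2. The earlier guarantees need only a monotone submodular game and a pool that contains the comparison set.

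| Benchmark | Earlier guarantee | Exact worst case |
|---|---|---|
| $J_n$ with $K=n$, over all $n$ | $1-1/e\approx0.632$ | $\beta\approx0.745$ |
| $J_8$ with $K=8$ | $1-(7/8)^8\approx0.656$ | $\approx0.774$ |
| Shapley objective with $n=K=8$ | $\approx0.244$ | $1/H_7\approx0.386$ |
| Admissions to reach $(1-\varepsilon)J_n$, large $n$ | $n\ln(1/\varepsilon)$ | $n(\ln\ln(1/\varepsilon)+O(1))$ |
| Random admission, over all pools and sizes | $1-1/e$ | $\beta$ |

Let $\psi(y)=y(1-\ln y)$, and for $\kappa>0$ define $\alpha(\kappa)>0$ by

$$\int_0^1\frac{dy}{\psi(y)+\alpha(\kappa)}=\kappa. \tag{5}$$

Then $\alpha(1)\approx0.34149$ (Kertz, 1986), and $\beta=1/(1+\alpha(1))\approx0.7454$ is the Hill–Kertz constant.

**Observation 1. With $K=n$, admission collects at least $\beta J_n$.** No larger constant holds for all $n$ (Proposition 3). For each $n$ the exact factor is that of the i.i.d. prophet inequality with $n$ values. Equation 3 gives about 0.774 for $n=8$.

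**Observation 2. Further admissions shrink the loss doubly exponentially.** For all $n$ and $K$, admission collects at least $J_n/(1+\alpha(K/n))$, and this is sharp as $n\to\infty$ with $K/n$ fixed (Proposition 3). The bound holds even though the pool need contain only $n$ writer samples.

**Observation 3. Greediness costs nothing against the Shapley objective.** Write $H_j=\sum_{m\le j}1/m$. For $n\ge2$ and $K\ge n-1$,

$$\mathbb E\,\gamma(A_K)\ \ge\ \frac1{H_{n-1}}\sum_{m<n}\frac{J_m}m. \tag{6}$$

No admission method has a better factor, since a pool of copies of one rule gives equality. Four admissions already suffice for $n=8$, and the least sufficient number is $(1+o(1))\,n/\ln n$ (Proposition 4).

**Observation 4. Greedy admission keeps at least $\beta$ of the value of random admission.** Random admission is one of RuleForge's ablations. On every fixed pool of at least $n$ rules, $n$ greedy admissions gain at least $\beta$ times the mean gain of a uniformly random subset of size $n$. The constant is sharp (Proposition 5). This comparison samples without replacement and needs its own proof.

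**Observation 5. Each assumption is needed.** The factor against the group's expected gain falls to $1-(1-1/n)^K$ if the game is only monotone and submodular. It does so too if the outsiders may depend on the group, or if the members may have different laws (Proposition 6).

**Observation 6. Some loss is computational.** Call an admission method *blind* if it sees only $n$ and the unordered list of the pool's gain vectors. Exhaustive search is blind and collects $J_n$ with $n$ admissions. For some fixed $\varepsilon>0$, no blind polynomial-time method guarantees $(1-\varepsilon)J_n$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 7). The reduction plants an i.i.d. group without knowing which rules belong to it.

## 5 RELATED WORK

**Greedy coverage.** The best earlier bound we know against $J_n$ or against a random subset is $1-(1-1/n)^K$, which holds against every set of $n$ rules in the pool (Nemhauser et al., 1978). Balkanski et al. (2026) show that greedy exceeds $1-1/e$ of the optimum by a constant when the whole instance comes from a left-regular random model. Our benchmark is weaker than the optimum, but our writer and outsiders are arbitrary. Filmus et al. (2024) give a different separation of coverage from general submodular maximization. Our pool is a semi-random model in the tradition of Feige & Kilian (2001), with an adversary that does not see the random part. Our conditioning uses the fact that rejected entries do not alter a greedy run, as Barbosa et al. (2015) do.

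**Prophet inequalities.** Hill & Kertz (1982) found the sharp constants for $n$ i.i.d. values, Kertz (1986) found their limit, and Correa et al. (2021) proved the factor $\beta$ for every $n$. Brustle et al. (2024) gave the gambler more values and found the $\log\log(1/\varepsilon)$ law. These constants and rates are theirs, and Proposition 3 rederives them only to keep this paper self-contained. The Jensen step in Proposition 2 is also known for a single maximum, and appears for example in arXiv:2612.28096. What is new is that the constants govern greedy coverage from one sampled group and from a fixed pool.

**Group objectives.** PKPO ascends a single $J_k$ (Walder & Karkhanis, 2025). MaxRL and TailRL ascend the harmonic mixture on one prompt (Tajwar et al., 2026; Ramasubramanian et al., 2026), and RuleForge carries it to the library game. Equation 4 applies to each of these mixtures.

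## 6 LIMITATIONS AND CONCLUSION

Equation 4 holds in expectation and assumes independence, while RuleForge's bound holds for each realized pool. The assumption is met when a fixed writer draws the group and the other candidates are drawn without reference to it. It can fail for candidates sampled after a gradient step on that group. We do not improve the factor $1-1/e$ against the best subset of the pool. A method that is told the group can simply admit it when $K\ge n$, so the hardness result concerns blind methods only. Its $\varepsilon$ is small, and the best blind polynomial-time factor remains open between $\beta$ and $1-\varepsilon$.

Within these assumptions, the step from a writer's objective to the gain of greedy admission now has an exact constant, and it is the price a gambler pays for not seeing the future.

## AI USE STATEMENT

An AI system derived the results and wrote the text. No code was run. Decimal values come from the cited work or from direct evaluation of the displayed formulas.

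## GUIDE TO THE APPENDIX

Appendix A proves Equation 4 and the link to optimal stopping. Appendix B proves the six observations.

## A PROOFS FOR SECTION 3

**Proposition 1** *For every library game, every i.i.d. group and every list of outsiders independent of the group, $J_w\le C_K(w)\,\mathbb E\,\gamma(A_K)$. For each $n$, $K$ and $w$, no smaller constant is valid, even with binary gains.*

Section 3 proved the second sentence. We prepare the first with three steps.

**The value of a point.** For $0\le d\le n$ let

$$\phi(d)=\sum_m w_m\left(1-\binom{n-d}{m}\Big/\binom nm\right).$$

Its increments are $\sum_m w_m\binom{n-d-1}{m-1}/\binom nm$. So $\phi$ is nondecreasing and concave, with $\phi(0)=0$ and $n\phi(1)=W$. Let $d(z)$ count the members that cover the point $z$. Averaging over the subsets of the group of each size gives $J_w=\mathbb E\int\phi(d(z))\,dz$.

**Two recursions.** Put $c=C_K(w)$. Taking $p_1=1$ in Equation 2 shows that $c\ge\sum_m w_m=\phi(n)$. Define

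$$a_m(p)=\mathbb E\,\phi(\mathrm{Bin}(m,p)),\qquad b_m(p)=\mathbb E\,\phi(1+\mathrm{Bin}(m-1,p)),$$

for $0\le m\le n$ and $1\le m\le n$ respectively. Then $a_n=a$ and $a_m=p\,b_m+(1-p)a_{m-1}$. Let

$$T_m(v)=\max_{p\in[0,1]}[a_m(p)-c+(1-p)v],\qquad U_m(v)=\max_{p\in[0,1]}[b_m(p)-c+(1-p)v].$$

Both maps are nondecreasing, and both are at most $v$ when $v\ge0$. They will describe admitting an outsider and admitting a member while $m$ members wait. Set

$$v_0(m)=m\phi(1),\qquad v_{k+1}(m)=\big[T_m(v_k(m))\big]_+.$$

The sequence $v_k(n)$ follows $T^k(W)$ until that is first nonpositive, and from then on it is zero. Equation 3 therefore gives $v_K(n)=0$.

**The exchange inequality.** For $m\ge1$ and every real $v$,

$$U_m(T_{m-1}(v))\le T_m(U_m(v)). \tag{7}$$

To see this, write $\bar a=c-a_{m-1}\ge0$ and $\bar b=c-b_m$. The function $\bar b$ is nonincreasing. So is $\bar a-\bar b$, since it is the expected increment of the concave $\phi$ at $\mathrm{Bin}(m-1,p)$. The two sides of Equation 7 are the maxima over $p,q\in[0,1]$ of $(1-p)(1-q)v$ minus, respectively,

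$$D(p,q)=\bar b(p)+(1-p)\bar a(q),\qquad D'(p,q)=p\bar b(p)+(1-p)\bar a(p)+(1-p)\bar b(q).$$

If $p\ge q$, then

$$D(p,q)-D'(p,q)=(1-p)\big[(\bar a-\bar b)(q)-(\bar a-\bar b)(p)\big]\ge0.$$

If $p<q$, then

$$D(p,q)-D'(q,p)=q\big[\bar b(p)-\bar b(q)\big]+(q-p)\bar a(q)\ge0.$$

The coefficient of $v$ is symmetric in $p$ and $q$, so Equation 7 follows. We use it to show that

$$U_m(v_k(m-1))\le v_{k+1}(m)\qquad\text{for all }k\ge0. \tag{8}$$

For $k=0$, the bound $b_m(p)\le(1+(m-1)p)\phi(1)$ makes the left side at most $m\phi(1)-c\le T_m(v_0(m))$. Suppose Equation 8 holds for $k$. If $v_{k+1}(m-1)=0$, it holds for $k+1$ because $U_m(0)\le0$. Otherwise

$$U_m(v_{k+1}(m-1))=U_m\big(T_{m-1}(v_k(m-1))\big)\le T_m\big(U_m(v_k(m-1))\big)\le T_m(v_{k+1}(m))\le v_{k+2}(m).$$

**Proof of Proposition 1.** Add $K$ outsiders of zero gain, so that admission always takes $K$ steps. Break ties between copies of one rule by independent uniform tags. Neither change affects $\gamma(A_K)$. Condition on the outsiders and their tags. By independence, the tagged members remain i.i.d.

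Let the history $\mathcal H_t$ record the index, rule and tag of the first $t$ admitted entries. A feasible history occurs exactly when its admitted members have the recorded values and each waiting member loses to the recorded entry at all $t$ steps. This places the same condition on each waiting member separately. Hence the waiting members are i.i.d. given $\mathcal H_t$.

After step $t$, let $m_t$ be the number of waiting members and $X_t$ their average marginal gain, with $X_t=0$ if none waits. Let

$$Y_t=\int_{\text{points not covered by }A_t}\phi(d(z))\,dz-c\,\big(\gamma(A_K)-\gamma(A_t)\big).$$

We prove by backward induction that

$$\mathbb E[Y_t\mid\mathcal H_t]\le v_{K-t}(m_t)\;\mathbb E[X_t\mid\mathcal H_t]. \tag{9}$$

For $t=K$ this follows from $\phi(d)\le d\phi(1)$, because only waiting members can cover a point that $A_K$ misses.

Assume it for $t\ge1$ and condition on $\mathcal H_t$. Write $m=m_{t-1}$ and $v=v_{K-t}(m_t)$. Let $Z$ be the set newly covered at step $t$ and $|Z|$ its measure. Let $p(z)$ be the conditional probability that a given member still waiting after step $t$ covers $z$. Let $X'$ be the average gain these members had just before step $t$. If there are none, take $p=0$ and $X'=0$. The admitted entry had the largest gain, so $X'\le X_{t-1}\le|Z|$. Also

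$$\mathbb E[X_t\mid\mathcal H_t]=\mathbb E[X'\mid\mathcal H_t]-\int_Zp(z)\,dz.$$

If step $t$ admitted an outsider, then $d(z)$ has law $\mathrm{Bin}(m,p(z))$ for $z\in Z$, and we set $(f,\Theta)=(a_m,T_m)$. If it admitted a member, the law is $1+\mathrm{Bin}(m-1,p(z))$, and we set $(f,\Theta)=(b_m,U_m)$. In both cases

$$\begin{aligned}\mathbb E[Y_{t-1}\mid\mathcal H_t]&\le\int_Z\big[f(p(z))-c-v\,p(z)\big]dz+v\,\mathbb E[X'\mid\mathcal H_t]\\&\le(\Theta(v)-v)\,|Z|+v\,\mathbb E[X_{t-1}\mid\mathcal H_t]\\&\le\Theta(v)\,\mathbb E[X_{t-1}\mid\mathcal H_t].\end{aligned}$$

The last line uses $\Theta(v)\le v$ and $|Z|\ge X_{t-1}$. Now $\Theta(v)\le v_{K-t+1}(m)$, by definition for an outsider and by Equation 8 for a member. Taking expectations given $\mathcal H_{t-1}$ completes the induction. At $t=0$, Equation 9 reads $J_w-c\,\mathbb E\,\gamma(A_K)\le v_K(n)J_1=0$. ∎

**Optimal stopping.** Let $X_1,X_2,\dots$ be independent copies of a variable $X\ge0$. The optimal gambler's values satisfy $V_0=0$ and $V_t=\mathbb E\max(X,V_{t-1})$.

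**Proposition 2** *Over all $X\ge0$ with finite positive mean, the supremum of $\sum_m w_m\,\mathbb E\max_{i\le m}X_i\big/V_K$ is $C_K(w)$.*

**Proof of Proposition 2.** Let $q(u)=\Pr[X>u]$. The numerator is $\int_0^\infty a(q(u))\,du$, and $V_t-V_{t-1}=\int_{V_{t-1}}^\infty q$. Scale so that $V_1=1$. Put $\ell_t=V_t-V_{t-1}$, and let $p_t$ be the mean of $q$ on $[V_{t-1},V_t]$, or zero if this interval is a point. Then $\ell_{t+1}=(1-p_t)\ell_t$. Apply Jensen's inequality to the concave $a$ on each interval, and use $a(q)\le Wq$ beyond $V_K$. This bounds the ratio by Equation 2.

Conversely, take a pool from Section 3 and let $p(z)$ be the probability that a sample covers $z$. Choose $X$ whose tail $q$ is the decreasing rearrangement of $p$. Then $\mathbb E\max_{i\le m}X_i=J_m$. Each admission in that pool gains at least as much as every writer rule, so

$$\gamma(A_t)-\gamma(A_{t-1})\ge\int_{\text{points not covered by }A_{t-1}}p\ \ge\int_{\gamma(A_{t-1})}^\infty q.$$

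Thus $\gamma(A_t)\ge\mathbb E\max(X,\gamma(A_{t-1}))$, and $\gamma(A_K)\ge V_K$ by induction. The prophet's ratio is therefore at least $J_w/\gamma(A_K)$, which approaches $C_K(w)$. ∎

## B PROOFS FOR SECTION 4

**One group size.** Write $C_{K,n}$ for $C_K(w)$ when $J_w=J_n$.

**Proposition 3** *For all $n$ and $K$, $C_{K,n}\le1+\alpha(K/n)$. If $n\to\infty$ and $K/n\to\kappa>0$, then $C_{K,n}\to1+\alpha(\kappa)$. As $\kappa\to\infty$, $\kappa=\ln\ln(1/\alpha(\kappa))+O(1)$.*

**Proof of Proposition 3.** For $c=1+\alpha$ we have $T(v)=\max_{x\in[0,1]}(xv-x^n)-\alpha$. Take $\alpha=\alpha(K/n)$, and let $y'=-\psi(y)-\alpha$ with $y(0)=1$. By Equation 5, $y(K/n)=0$. Concavity gives $\psi(y)\le e^{-\lambda}+\lambda y$ for every $\lambda\ge0$. Integrating the resulting linear differential inequality gives

$$n\,y(s+1/n)\ge e^{-\lambda/n}\,n\,y(s)-e^{-\lambda}-\alpha.$$

Taking the supremum over $x=e^{-\lambda/n}$ yields $n\,y(s+1/n)\ge T(n\,y(s))$. Hence $T^K(n)\le0$, which is the first claim.

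Now use $c=1+\alpha'$ with $0<\alpha'<\alpha(\kappa)$. For $n\ge2$ and $0<y\le1$,

$$T(ny)=(n-1)\,y\,e^{(\ln y)/(n-1)}-\alpha'\ge ny-\psi(y)-\alpha'.$$

While positive, $y_k=T^k(n)/n$ therefore decreases in steps of at most $(\psi(y_k)+\alpha')/n$. If it becomes nonpositive within $K$ steps, then $K/n$ is at least a Riemann sum of mesh $O(1/n)$ for $\int_0^1dy/(\psi+\alpha')$. This integral exceeds $\kappa$, so $C_{K,n}>1+\alpha'$ for large $n$. Continuity of $\alpha(\cdot)$ gives the second claim.

For $\alpha<1$, split the integral of Equation 5 at $y=\alpha$. The lower part is at most 1, and $\psi\le\psi+\alpha\le\psi+y$ on the upper part. Hence

$$\ln\big(1+\tfrac12\ln(1/\alpha)\big)\le\kappa\le1+\ln\big(1+\ln(1/\alpha)\big).\qquad∎$$

**Proposition 4** *In the setting of Section 2 with $n\ge2$, Equation 6 holds for $K\ge n-1$, and for $K\ge4$ when $n=8$. The least $K$ for which it always holds is $(1+o(1))\,n/\ln n$.*

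**Proof of Proposition 4.** Here $W=n-1$, and $c=H_{n-1}$ gives $T(v)=\max_x\big(xv-\sum_{m<n}x^m/m\big)$. This is zero for $v\le1$. For an integer $1\le j\le\min(v,n-1)$, the function $xv-\sum_{m\le j}x^m/m$ is nondecreasing on $[0,1]$. So

$$v-H_{n-1}\le T(v)\le v-H_j,$$

and the lower bound holds for every $v$. With $j=1$, the iterates reach zero within $n-1$ steps. For $n=8$, taking $j=7,4,2$ bounds them by $4.41$, $2.33$, $0.83$ and then $0$.

The lower bound forces $K\ge(n-1)/H_{n-1}$. Each step with $v\ge n/\ln^2n$ lowers $v$ by at least $(1-o(1))\ln n$, and at most $n/\ln^2n+1$ further steps are needed. ∎

**Proposition 5** *Fix a library game and a pool of at least $n$ entries. With any tie-breaking, $\gamma(A_n)$ is at least $\beta$ times the mean of $\gamma$ over the subsets of $n$ entries. No larger constant holds for all $n$ and all pools.*

**A product inequality.** Let $1\le q\le P-1$ be integers and $d=P-1-q$. For $0\le j\le P-2$ put

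$$\tau_j=\frac{Pd}{q(P-1-j)},\qquad Q_j=\prod_{i=1}^j\Big(1-\frac d{P-1-i}\Big).$$

We claim that

$$\tau_j\le1\quad\Longrightarrow\quad Q_j(1+\tau_j)^j\ge1. \tag{10}$$

This is clear for $j=0$, and $\tau_j$ is nondecreasing, so we may use induction. Write $\tau=\tau_j$ and $b=P-1-j$. Then $\tau_{j-1}=\tau b/(b+1)$, and Bernoulli's inequality gives

$$\frac{(1+\tau)^j}{(1+\tau_{j-1})^{j-1}}\ge(1+\tau)\Big(1+\frac{(j-1)\tau}{(b+1)(1+\tau)}\Big)=\frac{b+1+(P-1)\tau}{b+1}.$$

Solving the definition of $\tau$ for $d$ gives $d/b=(P-1)\tau/(P+\tau b)$. Moreover $P+\tau b$ exceeds $b+1+(P-1)\tau$ by $(1-\tau)j\ge0$. Hence

$$1-\frac db\ge\frac{b+1}{b+1+(P-1)\tau}.$$

Multiplying the last two displays completes the induction.

**Proof of Proposition 5.** Let $\alpha=\alpha(1)>1/3$. Put $u_k(0)=0$, and for $m\ge1$ define

$$f_m(u)=\Big[\max\Big\{\frac u2,\ \max_{\xi\in[0,1]}(\xi u-\xi^m)\Big\}-\alpha\Big]_+,\qquad u_0(m)=m,\qquad u_{k+1}(m)=f_m(u_k(m)).$$

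Each $f_m$ is nondecreasing and 1-Lipschitz, and $f_{m-1}\le f_m$. Starting from $f_m(m)+\alpha\ge m-1$, induction on $k$ therefore gives

$$u_k(m-1)\le u_{k+1}(m)+\alpha\qquad(m\ge2). \tag{11}$$

For a pool of $P$ entries, let $R_m$ be the mean gain of its subsets of size $m$, and let $X$ be the mean gain of one entry. We show by induction on $k$ that for all pools and all $0\le k,m\le P$,

$$R_m-(1+\alpha)\gamma(A_k)\le u_k(m)X. \tag{12}$$

For $k=0$ this is subadditivity. For $k\ge1$ and $m\le1$ the left side is nonpositive. So take $m\ge2$ and pass from $k$ to $k+1$.

Let $Z$ be the set covered by the first admitted entry, so $|Z|\ge X$. For $z\in Z$, let $q$ count the entries that miss $z$, and put $x=q/(P-1)$ and $h=\binom qm/\binom Pm$. Let $b=P-m$. Primes refer to the other $P-1$ entries with $Z$ removed. Then

$$R_m=\int_Z(1-h)\,dz+\frac mPR'_{m-1}+\frac bPR'_m,\qquad X'\le X-\int_Z(1-x)\,dz,$$

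where the term in $R'_m$ is absent if $b=0$. With $\bar u=\frac mPu_k(m-1)+\frac bPu_k(m)$, the induction hypothesis gives

$$R_m-(1+\alpha)\gamma(A_{k+1})\le\int_Z\big[-\alpha-h-(1-x)\bar u\big]dz+\bar uX.$$

The integrand is nonpositive and $|Z|\ge X$. It thus suffices to bound the integrand by $u_{k+1}(m)-\bar u$. With $\Lambda=u_{k+1}(m)+\alpha$, this is the inequality $x\bar u-h\le\Lambda$.

It is immediate if $q=0$, and it follows from Equation 11 if $b=0$. Otherwise let $Q=Q_{m-1}\ge0$ and $\tau=\tau_{m-1}$. Direct calculation gives $h=xbQ/P$ and $(P-xm)/(xb)=1+\tau$. By Equation 11 it is therefore enough to show

$$u_k(m)-Q\le(1+\tau)\Lambda.$$

If $\tau\ge1$, this follows from $u_k(m)/2\le\Lambda$. If $\tau<1$, take $\xi=1/(1+\tau)$ in the definition of $f_m$. This gives $u_k(m)\le(1+\tau)\Lambda+(1+\tau)^{-(m-1)}$, and Equation 10 bounds the last term by $Q$. Equation 12 is proved.

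It remains to check that $u_n(n)=0$ for $n\ge2$, since the case $n=1$ is trivial. Let $n\ge6$. The term $u/2$ does not affect $f_n(u)$ when $u\le2\alpha$. When $u>2\alpha>2/3$, it is at most $0.6u-0.6^n$. So $f_n=[T]_+$ with $T$ as in Proposition 3, and $u_n(n)=0$.

For $n\le5$, use $\alpha>1/3$ and $\max_\xi(\xi u-\xi^n)=(n-1)(u/n)^{n/(n-1)}$ for $0\le u\le n$. Rounding up at each step gives the following bounds.

| $n$ | Upper bounds on $u_1(n),\dots,u_n(n)$ |
|---|---|
| 2 | 2/3, 0 |
| 3 | 1.67, 0.51, 0 |
| 4 | 2.67, 1.42, 0.43, 0 |
| 5 | 3.67, 2.39, 1.26, 0.39, 0 |

For sharpness, take $K=n$ in Section 3 and let the pool hold the outsiders and all $M$ writer rules. As $M\to\infty$, a random subset of size $n$ approaches an i.i.d. group in total variation, and its gain divided by $L$ stays bounded. So $R_n/\gamma(A_n)$ comes arbitrarily close to $C_{n,n}$, which tends to $1/\beta$. ∎

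**Proposition 6** *Let $n\ge2$. The ratio of $\mathbb E\,\gamma(A_K)$ to the group's expected gain can be arbitrarily close to $1-(1-1/n)^K$ under any one of three changes to Section 2. (a) The game is any monotone submodular function. (b) The outsiders may depend on the group. (c) The members are independent with different laws.*

These examples adapt the classical tight example for the greedy algorithm.

**Proof of Proposition 6.** Let ties favor outsiders. For (a), let the writer be uniform on $M$ rules, and take $K$ outsiders. Give a set with $i$ outsiders and $j$ writer rules the value $1-(1-1/n)^i[1-j/n]_+$. Both kinds of marginal gain are nonnegative and nonincreasing in $i$ and $j$, and they are equal when $j=0$. So admission takes the outsiders, while $J_n\to1$ as $M\to\infty$.

For (c), take $n$ deterministic members that meet disjoint sets of $n^K$ goals. From each member's set, outsider $t$ meets a fraction $1/n$ of the goals that the earlier outsiders miss. It ties with the members at step $t$, so admission takes the outsiders and leaves a fraction $(1-1/n)^K$ unmet.

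For (b), sample uniformly from $M$ such disjoint rules, and build these outsiders after seeing the group. Use no outsiders if two members coincide, an event whose probability tends to zero. ∎

**Proposition 7** *There is an $\varepsilon>0$ with the following property. Suppose a blind randomized polynomial-time method admits at most $n$ rules and has expected gain at least $(1-\varepsilon)J_n$ in every instance of Section 2 with binary gains. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

We use a standard consequence of the PCP theorem (Arora et al., 1998) and the constant-size gadgets for positive one-in-three satisfiability (Schaefer, 1978). An instance is a list of $B$ triples of distinct Boolean variables, and a triple is satisfied when exactly one of its variables is true. For some $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a fraction $\delta$ of the triples.

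**Proof of Proposition 7.** Fix a rational $0<\eta\le1$ with $820\,\eta<\delta/64$. Asymptotics refer to $B\to\infty$.

*The pool.* A variable $v$ that lies in $\deg v\ge1$ triples gets a *cloud* of $B_v=B\deg v$ rules. There are $3B^2$ rules in all. Each triple gets $B^2$ goals, and all goals are drawn independently. Number a triple's variables 1, 2, 3. A goal of this triple is met by subsets of its three clouds. A given choice of subsets, of sizes $i,j,k$, has probability proportional to $B_1^{-i}B_2^{-j}B_3^{-k}\,m_{ijk}$, where

$$m_{ijk}=1+\eta(2^i-1)(2^j-1)(2^k-1)+\frac{\eta^2}4\big(4^{j+k}+4^{i+k}+4^{i+j}\big).$$

Drawing the sizes first samples this law in polynomial time, up to negligible error. Next draw independent Poisson counts $n_v$ with means $(1-B^{-1/3})B_v$. The pool keeps the first $\min(n_v,B_v)$ rules of each cloud. By Chernoff's bound, with probability $1-o(1)$ every $n_v$ lies in $[(1-2B^{-1/3})B_v,\,B_v]$.

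*The gain of a set.* Suppose a fixed set of rules omits fractions $s_1,s_2,s_3$ of a triple's clouds, and let $\sigma=s_1+s_2+s_3$. Summing $(\lambda/B_1)^i$ over the subsets of the omitted part of cloud 1 gives $(1+\lambda/B_1)^{s_1B_1}=e^{\lambda s_1}+o(1)$, and likewise for the other clouds. So the set misses a goal of the triple with probability $\Phi(s)/\Phi(1,1,1)+o(1)$, uniformly in $s$, where

$$\Phi(s)=e^\sigma+\eta\prod_{l=1}^3\big(e^{2s_l}-e^{s_l}\big)+\frac{\eta^2}4\sum_{l=1}^3e^{4\sigma-3s_l}.$$

There are $B^3$ independent goals and $2^{3B^2}$ sets of rules. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every set misses a fraction of the goals within $o(1)$ of its mean of $\Phi(s)/\Phi(1,1,1)$ over the triples. Define the constants

$$y=1-\frac{\Phi(0,1,1)}{\Phi(1,1,1)},\qquad y'=1-\frac{e^2+\delta\eta/64}{\Phi(1,1,1)}.$$

Since $\Phi(0,1,1)=e^2+\eta^2(e^8+2e^5)/4\le e^2+820\,\eta^2$, we have $y>y'$.

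*Instances far from satisfiable.* For a set of at most $B^2$ rules, $\sum_v(1-s_v)\deg v\le B$. So the mean of $\sigma$ over the triples is at least 2. Taylor's theorem and $e^{2s}-e^s\ge s$ give

$$\Phi(s)\ge e^2+e^2(\sigma-2)+\tfrac12(\sigma-2)^2+\eta\,s_1s_2s_3.$$

Call $v$ true when $s_v<1/4$. A triple with no true variable has $s_1s_2s_3\ge1/64$. A triple with two or more has $\sigma\le3/2$, so $\frac12(\sigma-2)^2\ge1/8$. At least a fraction $\delta$ of the triples is of these kinds, so the mean of $\Phi$ is at least $e^2+\delta\eta/64$. With probability $1-o(1)$, no set of at most $B^2$ rules meets more than a fraction $y'+o(1)$ of the goals.

*Satisfiable instances.* Fix a satisfying assignment. We show that the kept rules of the true clouds form an i.i.d. group. By symmetry, let variable 1 be a triple's true variable. For fixed $j$ and $k$ we can write $m_{ijk}=c_1+c_22^i+c_44^i$, where $c_2,c_4\ge0$ and

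$$c_1=1-\eta(2^j-1)(2^k-1)+\frac{\eta^2}4\,4^{j+k}\ge\big(1-\eta\,2^{j+k-1}\big)^2\ge0.$$

Each goal $g$ can therefore be drawn in two stages. The first draws its subsets of the two false clouds together with a value $\lambda_g\in\{1,2,4\}$. In the second, each rule of the true cloud $v$ meets $g$ independently with probability $\lambda_g/(B_v+\lambda_g)$.

Condition on all first stages and on the counts of the false clouds. This fixes the kept false rules, which are the outsiders. Let the writer $\pi$ choose a true variable $v$ with probability $(\deg v)/B$ and then meet the goals of its triples independently with the second-stage probabilities. The probabilities $(\deg v)/B$ sum to one because each triple has exactly one true variable.

Given $n=\sum_{v\text{ true}}n_v$, the counts of the true clouds are multinomial with these probabilities. Extend a true cloud by further independent rules if $n_v>B_v$, which changes the pool with probability $o(1)$. The kept true rules then have exactly the law of an unordered group of $n$ samples from $\pi$. With probability $1-o(1)$ we have $n\le B^2$, and the group meets a fraction $y-o(1)$ of the goals.

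*The decision.* Run the method on the pool for every $n\le B^2$, and accept if some output meets more than a fraction $(y+y')/2$ of the goals. Take $\varepsilon=(y-y')/4$. On a satisfiable instance, the run with the correct $n$ meets an expected fraction of at least $y-\varepsilon-o(1)$. A fraction is at most 1, so we accept with probability at least $\varepsilon-o(1)$. On an instance far from satisfiable we accept with probability $o(1)$. A constant number of repetitions decides the gap problem with bounded error. ∎
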